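\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{tw}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{df}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\vol}{vol}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}

\title{The Number of Mixed Equilibria in Multi-person Games\\ for Players with Social and Material Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider large populations playing symmetric $(n+1)$--person games with $K$ strategies and positive payoffs. Imitation depends on payoff and on popularity, and is characterized by a sensitivity $0<s<\infty$. For $K=2$ P{\l}atkowski and Zakrzewski proved that there are at most $2n+1$ mixed equilibria. We find the exact maximum for $K=2$ and all $n,s$, and extend the bound to the regular (nondegenerate) mixed equilibria for every $K$. For fixed $K$ and $s$ we prove that their maximal number is $(\kappa_K(s)+o(1))n^{K-1}$ as $n\to\infty$. The constant equals $1$ when $1/s$ is an integer. It takes its largest value at every irrational $s$, and this value grows at least exponentially with $K$. For $s=1$ and even $n$ the maximal number is exactly $1+n+\dots+n^{K-1}$.
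\end{abstract}

\section{Introduction}

A basic question of evolutionary game theory is how many polymorphic equilibria a population can have. Under the replicator dynamics a symmetric $(n+1)$--person game with $K$ strategies has at most $n^{K-1}$ isolated internal equilibria, cf. \cite{Gok}. For two strategies the count can be studied with Descartes' rule of signs, also in the presence of mutations, cf. e.g. \cite{DH}.

The question changes when the players respond to the popularity of a strategy as well as to its payoff. P{\l}atkowski \cite{Pla} and P{\l}atkowski and Zakrzewski \cite{PZ} combine the two factors in a Cobb--Douglas attractiveness function. In equilibrium the frequencies are then proportional to the $s$-th powers of the mean payoffs, where $s$ is the sensitivity of the Matching Law \cite{Her}. For irrational $s$ these equations are not algebraic. For two strategies there are at most three mixed equilibria in two-person games \cite{Pla}, and at most $2n+1$ in $(n+1)$--person games \cite{PZ}. For three strategies only particular two-person games are treated in \cite{PZ}. We know of no later improvement of the bound $2n+1$.

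We study the maximal number of regular mixed equilibria for arbitrary $K$ and positive payoffs. We compute it for $K=2$, and also for $s=1$ and even $n$. In general we prove an upper bound which does not depend on $s$ and reduces to $2n+1$ for $K=2$. The main result, Theorem \ref{main}, states that for fixed $K,s$ the maximum is asymptotic to $\kappa_K(s)n^{K-1}$, and that $\kappa_K(s)$ depends on the arithmetic nature of $s$. If $1/s$ is an integer, it equals $1$, as in the replicator bound. At all irrational $s$ it takes one and the same value, which is at least $(1+o(1))(\ln2)^{-K}$ for large $K$. For $K\ge3$ we bound this value from both sides but do not determine it.

Several of our tools are borrowed. The upper bound adapts the Rolle-type argument of Khovanskii \cite{Kho}, cf. also \cite{BS,RSS}. The gluing of games is a simple form of Viro's patchworking \cite{Viro}, which Bihan \cite{Bih} used to obtain analogous limits for the Betti numbers of real hypersurfaces. For $s=1$ the equilibria are eigenvectors of a tensor. Complex eigenvectors were counted by Cartwright and Sturmfels \cite{CS}, and Kozhasov \cite{Koz} showed, by induction on the dimension, that they can all be real. Here both the tensor and the eigenvectors have to be positive.

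In the next section we recall the model. Section III treats two strategies. In section IV we pass to $K$ strategies, and consider large groups, large sensitivities and the case $s=1$. Section V contains conclusions and open problems. Three technical proofs are given in the Appendix.

\section{Model}

The members of an infinite population are matched at random in groups of $n+1\ge2$ players. There are $K\ge2$ strategies, with frequencies $p_1,\dots,p_K$, and we write $d:=K-1$. Strategy $i$ earns $\pi_i(a)>0$ when $a_j$ of the other players use strategy $j$, $j=1,\dots,K$. Its mean payoff
$$
\nu_i(p)=\sum_{a_1+\dots+a_K=n}\frac{n!}{a_1!\cdots a_K!}\,\pi_i(a)\,p_1^{a_1}\cdots p_K^{a_K}
$$
is thus an arbitrary form of degree $n$ with positive coefficients. The attractiveness $u_i$ and the dynamics are those of \cite{PZ}:
\begin{equation}\label{dyn}
u_i=p_i^{1-\alpha}\nu_i^{1-\beta},\qquad \dot p_i=u_i-p_i\sum_{j=1}^Ku_j .
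\end{equation}
We assume throughout that $0<\alpha\le1$ and $0\le\beta<1$, and put
$$
s=\frac{1-\beta}{\alpha}\in(0,\infty),\qquad r=\frac1s,\qquad \psi_i=p_i^{-r}\nu_i .
$$
In the interior of the simplex (\ref{dyn}) gives
\begin{equation}\label{logdyn}
\frac{\mathrm d}{\mathrm dt}\ln\frac{p_i}{p_j}=\psi_i^{1-\beta}-\psi_j^{1-\beta}.
\end{equation}
An interior rest point is called a {\bf mixed equilibrium} (ME). The ME are the solutions of $\psi_1=\dots=\psi_K$, that is, the fixed points of the map $p\mapsto(\nu_i^s/\sum_j\nu_j^s)_i$. This map sends the closed simplex continuously into its interior. Hence the set of ME is compact and, by Brouwer's theorem, nonempty.

We use the coordinates $z_j=p_j/p_K=e^{y_j}$, $j=1,\dots,d$, and the polynomials $P_i(z)=\nu_i(z,1)$. The ME are the zeros of the map $G\colon\R^d\to\R^d$,
\begin{equation}\label{G}
G_i(y)=\ln P_i(z)-\ln P_K(z)-ry_i .
\end{equation}
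By (\ref{logdyn}), the linearization of the dynamics at a ME is a positive multiple of $DG$. We call the ME \emph{stable} if all eigenvalues of $DG$ have negative real parts.

\begin{df}
A solution of $d$ equations in $d$ unknowns is regular if the Jacobian matrix at this solution is invertible. We denote by $M(n,K,s)$ the supremum of the number of regular ME over all symmetric $(n+1)$--person games with $K$ strategies and positive payoffs.
\end{df}

Multiplying the $\nu_i$ by positive constants adds an arbitrary constant vector to $G$. By Sard's theorem, all ME of almost every game are therefore regular.

We shall often use the fact that finitely many regular zeros persist under perturbations which are $C^1$--small near them. They remain regular, and the stable ones remain stable. In particular, in lower bounds we may use any nonzero polynomials $P_i$ of degree at most $n$ with \emph{nonnegative} coefficients.

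\section{Equilibria for Games with 2 Strategies}

\begin{tw}\label{two}
The maximal number of ME, regular or not, of a symmetric $(n+1)$--person game with two strategies and positive payoffs is
\begin{equation}\label{exact}
M(n,2,s)=\begin{cases}
1, & r\ge n,\\
2\lceil n-r\rceil+1, & r<n,\ r\notin\Z,\\
2\lceil (n-r)/2\rceil+1, & r<n,\ r\in\Z.
\end{cases}
\end{equation}
It is attained by a game in which all ME are regular and $(M(n,2,s)+1)/2$ of them are stable.
\end{tw}

\begin{proof}
Let $M$ be the right-hand side of (\ref{exact}). The ME are the positive zeros of $h(z)=P_1(z)-z^rP_2(z)$. We use Descartes' rule for real exponents \cite{Jam}: the number of positive zeros, counted with multiplicity, is at most the number of sign changes of the coefficients ordered by exponent.

The terms of $P_1$ are positive and have exponents $0,\dots,n$. The other terms are negative and have exponents $r,\dots,r+n$. For $r\ge n$ there is one sign change, so the ME is unique and is a simple zero. For noninteger $r<n$ all sign changes occur along the sequence
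\begin{equation}\label{seq}
\lfloor r\rfloor<r<\lfloor r\rfloor+1<r+1<\dots<n<r+n-\lfloor r\rfloor ,
\end{equation}
and there are $M$ of them. For integer $r<n$ the coefficients are positive below the exponent $r$ and negative above $n$, with $n-r+1$ coefficients in between. The number of sign changes is odd and at most $n-r+2$, hence at most $M$.

To attain the bound for $r<n$, define exponents $m_0<\dots<m_M$ by (\ref{seq}) if $r\notin\Z$, and by $m_j=r-1+j$ if $r\in\Z$. In both cases $m_j\in\{0,\dots,n\}$ for even $j$, and $m_j-r\in\{0,\dots,n\}$ for odd $j$. Some nontrivial sum $\sum_jc_jz^{m_j}$ vanishes at $z=1,\dots,M$. By Descartes' rule these zeros are simple, and the $c_j$ are nonzero and alternate in sign. If we take $c_0>0$, the sum has the form $P_1-z^rP_2$ with nonnegative coefficients of $P_1,P_2$. A small perturbation makes all payoffs positive. Finally, $G$ has the sign of $h$, and $h>0$ near $0$. Hence the first, third, \dots\ zeros are stable.
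\end{proof}

Thus the bound $2n+1$ of \cite{PZ} is attained if and only if $s>1$.

\medskip\noindent{\bf Example.} For four-person games the maximum equals $1,3,5,3,7$ for $s\le\frac13$, $\frac13<s\le\frac12$, $\frac12<s<1$, $s=1$, $s>1$ respectively. In particular it is not monotone in the sensitivity.

\section{Multi-person Games with $K$ Strategies}

\subsection{General results}

\begin{tw}\label{general}
For symmetric $(n+1)$--person games with $K=d+1$ strategies and positive payoffs, and for $0<s<\infty$:

I. Every game has at most
$$
B_K(n):=\prod_{j=1}^{d}\Big[(2^{j-1}d+1)\,n+\frac K2\Big]
$$
regular ME. The set of all its ME has at most $3^dB_K(n)$ connected components.

II. If $n\ge d$ and $M=M(\lfloor n/d\rfloor,2,s)$, then some game has at least $M^d$ regular ME, and at least $((M+1)/2)^d$ stable ones.

III. If $sn\le1$, then every game has a unique ME, and it attracts all interior trajectories. If $sn>1$, then some game has at least $K$ ME.
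\end{tw}

Note that $B_2(n)=2n+1$. By I, II and Theorem \ref{two}, for fixed $K$ and $s$ the maximal number of stable ME has the exact order $n^{K-1}$. The uniqueness in III is an instance of nonlinear Perron--Frobenius theory, cf. \cite{GTH}, and the Lyapunov function below is Hilbert's projective distance.

\begin{proof}
Statement I is proved in the Appendix, part A.

II. Let $W_1,W_2$ be the payoff polynomials, of degree $k=\lfloor n/d\rfloor$, of an extremal game of Theorem \ref{two}. Put
\begin{equation}\label{product}
P_K=\prod_{j=1}^dW_2(z_j),\qquad P_i=W_1(z_i)\prod_{j\ne i}W_2(z_j),\quad i\le d.
\end{equation}
The degrees are at most $n$, and $G_i=\ln[W_1(z_i)/W_2(z_i)]-ry_i$. The equations separate and $DG$ is diagonal, which gives the claim.

III. Let $r\ge n$, let $p^*$ be a ME, and let $\psi^*$ be the common value of the $\psi_i(p^*)$. For interior $p\ne p^*$ put $a=\max_lp_l/p_l^*>1$ and $b=\min_lp_l/p_l^*<1$. Suppose that the maximum is attained at $i$ and the minimum at $j$. The forms $\nu_l$ are strictly increasing in each variable, so
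$$
\psi_i(p)<a^{n-r}\psi^*\le\psi^*\le b^{n-r}\psi^*<\psi_j(p).
$$
By (\ref{logdyn}), $\ln(a/b)$ strictly decreases along trajectories outside $p^*$. Its sublevel sets are compact subsets of the interior, so all interior trajectories converge to $p^*$.

For $sn>1$ take $\nu_i=p_i^n+\eta(\sum_jp_j)^n$. The ME are the positive fixed points of $z\mapsto((P_i/P_K)^s)_{i\le d}$. For $\eta=0$ this is the map $z\mapsto(z_i^{sn})_i$, so for small $\eta>0$ it sends $[0,\frac12]^d$ into $(0,\frac12]^d$. Brouwer's theorem gives a ME in which strategy $K$ is strictly the most frequent. By symmetry there is such a ME for each strategy.
\end{proof}

\noindent{\bf Example.} For $K=3$ the set of all ME can be infinite, so statement I has to refer to regular ME or to components. Let $n=5$, $s=1$, $S=p_1+p_2+p_3$ and
$$
\nu_i=p_iS^4+\eta FS^3,\qquad F=4(p_1^2+p_2^2+p_3^2)-5(p_1p_2+p_1p_3+p_2p_3).
$$
The monomials of $FS^3$ which do not contain $p_i$ have the coefficients $4,7,1,1,7,4$. Hence all payoffs are positive for small $\eta>0$. Every point of the circle $F=0$, which lies inside the simplex, is a ME.

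\subsection{Large groups}

The following theorem is our main result.

\begin{tw}\label{main}
Let $K=d+1\ge2$ be fixed, and let $0<s<\infty$.

I. The limit
$$
\kappa_K(s):=\lim_{n\to\infty}\frac{M(n,K,s)}{n^{K-1}}
$$
exists, is positive and finite, and depends on $s$ only through the fractional part of $1/s$.

II. If $1/s$ is an integer, then $\kappa_K(s)=1$. Otherwise $\kappa_K(s)\ge2^d/d!$. If $1/s=a/b$ with positive integers $a,b$, then $\kappa_K(s)\le b^d$.

III. There is a constant $\kappa_K^*$ such that $\kappa_K(s)=\kappa_K^*$ for every irrational $s$, and $\kappa_K(s)\le\kappa_K^*$ for every rational $s$. For coprime $a,b$ we have $\kappa_K(b/a)\to\kappa_K^*$ as $b\to\infty$, uniformly in $a$.

IV. This constant satisfies
$$
\frac1{d!}\sum_{m=1}^\infty\frac{m^d}{2^m}\ \le\ \kappa_K^*\ \le\ \prod_{j=1}^d(2^{j-1}d+1).
$$
\end{tw}

The lower bound in IV equals $2,\,3,\,\frac{13}3,\,\frac{25}4$ for $K=2,3,4,5$. It is the coefficient of $x^d$ in $2/(2-e^x)$, so it is always at least $2$, and it is asymptotic to $(\ln2)^{-K}=(1.44\ldots)^K$. Thus $\kappa_K$ is continuous at every irrational $s$, while at $s=1,\frac12,\frac13,\dots$ it drops by a factor at least exponential in $K$.

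The proof rests on three lemmas. Let $\varepsilon_1,\dots,\varepsilon_d$ be the unit vectors of $\R^d$, and put $\varepsilon_K=0$. At a ME the $K$ functions $e^{-r\varepsilon_i\cdot y}P_i$ are equal. The exponents of the $i$-th function lie in the shifted lattice $\Z^d-r\varepsilon_i$. The idea is to allow arbitrary shifts, and then to show that for irrational $r$ and $d\ge2$ a change of the lattice basis approximates all of them.

\begin{df}
Let $\tau$ be a real $d\times d$ matrix with columns $\tau_1,\dots,\tau_d$, and put $\tau_K=0$. A system of type $\tau$ is a tuple $f=(f_1,\dots,f_K)$ of nonempty finite sums
$$
f_i(y)=\sum_vc_{i,v}\,e^{v\cdot y},\qquad c_{i,v}>0,\quad v\in\Z^d+\tau_i .
$$
Its solutions are the zeros of $(\ln(f_i/f_K))_{i\le d}$. For an open convex set $C\subset\R^d$, $\mu_\tau(C)$ is the supremum of the number of regular solutions of systems of type $\tau$ with all exponents $v$ in $C$ (zero if there is no such system). Finally,
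$$
\lambda(\tau):=\sup_{k=1,2,\dots}k^{-d}\mu_\tau\big((0,k)^d\big)\in[0,\infty].
$$
\end{df}

These quantities depend only on the class of $\tau$ in the torus $\mathbb T=\R^{d\times d}/\Z^{d\times d}$. The number $\mu_\tau(C)$ is monotone in $C$. It is invariant under integer translations of $C$, since all $f_i$ may be multiplied by a common exponential.

\begin{lem}\label{glue}
If a hyperplane cuts $C$ into the open parts $C^-$ and $C^+$, then $\mu_\tau(C)\ge\mu_\tau(C^-)+\mu_\tau(C^+)$.
\end{lem}

\begin{proof}
By monotonicity we may assume that both terms on the right are nonzero. Let $w\cdot v<c$ on $C^-$ and $w\cdot v>c$ on $C^+$. Let $f$ and $g$ be systems of type $\tau$ with exponents in $C^-$ and $C^+$ respectively. Then
$$
h(y)=f(y)+e^{Rc}g(y-Rw)
$$
is a system of type $\tau$ with exponents in $C$. Let $R\to\infty$. The coefficients of $g$ are multiplied by $e^{R(c-w\cdot v)}\to0$, so $h\to f$. In the same way
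$$
e^{-Rc}h(y+Rw)=g(y)+e^{-Rc}f(y+Rw)\to g(y).
$$
Both limits hold in $C^1$ on compact sets. Fix finitely many regular solutions of $f$ and of $g$. For large $R$ the system $h$ has regular solutions near those of $f$, and near those of $g$ translated by $Rw$. The two groups are disjoint.
\end{proof}

\begin{lem}\label{density}
The function $\lambda$ is lower semicontinuous on $\mathbb T$, and $\lambda(U\tau)=\lambda(\tau)$ for $U\in SL_d(\Z)$. For $\Delta=\{v\colon v_j>0,\ \sum_jv_j<1\}$ we have
\begin{equation}\label{limit}
\lim_{x\to\infty}x^{-d}\mu_\tau(x\Delta)=\lambda(\tau)/d!\,.
\end{equation}
\end{lem}

\begin{proof}
A small change of $\tau$ moves the exponents of a system slightly. They stay in the open set $C$, and finitely many regular solutions persist. Hence $\mu_\tau(C)$ is lower semicontinuous in $\tau$, and so is the supremum $\lambda$.

Let $C$ be nonempty, bounded, open and convex, and fix $k$. Cut $xC$ successively along the hyperplanes $v_j\in k\Z$. Among the pieces there are $(\vol C+o(1))(x/k)^d$ integer translates of $(0,k)^d$. Applying Lemma \ref{glue} and then taking the supremum over $k$, we obtain
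\begin{equation}\label{lower}
\liminf_{x\to\infty}x^{-d}\mu_\tau(xC)\ge\lambda(\tau)\vol C .
\end{equation}

The substitution $y\mapsto U^{T}y$ replaces each exponent $v$ by $Uv$. Therefore $\mu_{U\tau}((0,k)^d)=\mu_\tau(kU^{-1}(0,1)^d)$, and (\ref{lower}) gives $\lambda(U\tau)\ge\lambda(\tau)$. Using $U^{-1}$ we get equality.

If $\lambda(\tau)=\infty$, then (\ref{limit}) follows from (\ref{lower}). Otherwise cut the unit cube by the hyperplane $\sum_jv_j=1$ into $\Delta$ and a convex set $C'$, which is empty for $d=1$. By Lemma \ref{glue} and (\ref{lower}),
$$
\mu_\tau(x\Delta)\le\lambda(\tau)\lceil x\rceil^d-\mu_\tau(xC')\le\big(\lambda(\tau)(1-\vol C')+o(1)\big)x^d .
$$
Since $1-\vol C'=\vol\Delta=1/d!$, this and (\ref{lower}) give (\ref{limit}).
\end{proof}

\begin{lem}\label{dense}
Let $d\ge2$, and let $O\subset\mathbb T$ be open and nonempty. There is $b_0$ such that if $r$ is irrational, or rational with reduced denominator at least $b_0$, then $-rU\in O$ for some $U\in SL_d(\Z)$.
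\end{lem}

The proof is given in the Appendix, part B.

\begin{proof}[Proof of Theorem \ref{main}]
I. Let $\tau=-rI$, $n>r$ and $c=d(\lfloor r\rfloor+1)+1$. We claim that
$$
\mu_\tau\big((n-r)\Delta\big)\le M(n,K,s)\le\mu_\tau\big((n+c)\Delta\big).
$$
If $v\in(n-r)\Delta$ is an exponent of $f_i$, then $v+r\varepsilon_i$ is an integer vector with positive entries and sum less than $n$. Thus $e^{r\varepsilon_i\cdot y}f_i$ is an admissible polynomial $P_i$, which gives the first inequality. Conversely, a game defines the system $f_i=e^{-r\varepsilon_i\cdot y}P_i$. Adding $\lfloor r\rfloor+1$ to every coordinate moves its exponents into $(n+c)\Delta$, which gives the second inequality.

By (\ref{limit}) the limit exists, and
\begin{equation}\label{kappa}
\kappa_K(s)=\lambda(-rI)/d!\,.
\end{equation}
It depends only on $r$ modulo $1$. It is finite by Theorem \ref{general}.I, and positive by statement II, which we prove next.

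II. Let $r=a/b$ and substitute $z_j=w_j^b$. The equations $P_i=w_i^aP_K$ have degrees at most $bn+a$ in $w$. By B\'ezout's theorem $M(n,K,s)\le(bn+a)^d$, so $\kappa_K(s)\le b^d$.

Let $r<n$ be an integer. Let $P$ be the sum of all monomials in $z$ of degree at most $n-r$, and let $q(x)=\prod_{j=1}^{n-r}(x-j)$. For small $\eta>0$ the polynomials $P_K=P$ and $P_i=z_i^r(P+\eta q(z_i))$ have nonnegative coefficients and degree at most $n$. The equations $G_i=\ln(1+\eta q(z_i)/P)=0$ have $(n-r)^d$ regular solutions. Together with the upper bound for $b=1$, this gives $\kappa_K(s)=1$.

Let $r\notin\Z$. The system defined by (\ref{product}) has its exponents in $[-r,k]^d$, and by Theorem \ref{two} it has $(2k+O(1))^d$ regular solutions. Letting $k\to\infty$ we get $\lambda(-rI)\ge2^d$.

III. For $K=2$, statements III and IV follow from Theorem \ref{two}, with $\kappa_2^*=2$. For $d\ge2$ put
\begin{equation}\label{star}
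\kappa_K^*:=\sup_{\tau\in\mathbb T}\lambda(\tau)/d!\,.
\end{equation}
By (\ref{kappa}), $\kappa_K(s)\le\kappa_K^*$ for all $s$. Take any $L<\kappa_K^*$. The set $O=\{\tau\colon\lambda(\tau)>d!\,L\}$ is nonempty, and it is open by Lemma \ref{density}. For $r$ and $U$ as in Lemma \ref{dense} we have $\lambda(-rI)=\lambda(-rU)>d!\,L$. Thus $\kappa_K(s)>L$ whenever $r$ is irrational or has a sufficiently large denominator. This proves III.

IV. The upper bound follows from Theorem \ref{general}.I, applied to an irrational $s$. The lower bound is proved at the end of the next subsection.
\end{proof}

\subsection{Large sensitivity}

\begin{tw}\label{large}
For all $n\ge1$ and $K=d+1\ge2$ there is $s_0$ such that for every $s\ge s_0$ some symmetric $(n+1)$--person game with $K$ strategies and positive payoffs has at least
$$
\sum_{m=1}^\infty2^{-m}\binom{nm+d}{d}
$$
regular ME, of which at least $\binom{n+d}{d}$ are stable.
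\end{tw}

The sum equals $2n+1$ for $K=2$, $3n^2+3n+1$ for $K=3$, and $2^K-1$ for $n=1$. As we shall see, it counts the simplices of all dimensions in a triangulation.

Let $A\subset\Z^d$, and let $\langle u,v\rangle=u\cdot Hv$ be a scalar product on $\R^d$, with norm $|\cdot|$. We call a subset $\sigma\subset A$ \emph{centred} if there is a point $c$ in the relative interior of its convex hull such that $\sigma$ is exactly the set of points of $A$ nearest to $c$. Such points $c$ are known as the critical points of the distance to $A$, cf. \cite{BE}. The next lemma turns them into equilibria.

\begin{lem}\label{gauss}
Let $A$ be finite and nonempty, with $N$ centred subsets. For all sufficiently small $r>0$ there is a system, in which $f_i$ has the exponents $A-r\varepsilon_i$, with at least $N$ regular solutions. At least $\#A$ of them are stable zeros of $G=(\ln(f_i/f_K))_{i\le d}$.
\end{lem}

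\begin{proof}
For $R>0$ put
$$
f_i(y)=\sum_{a\in A}\exp\Big(a\cdot y-\frac R2|a|^2+r\,\varepsilon_i\cdot(RHa-y)\Big),
$$
and substitute $y=RHu$. Then $G_i=\ln\sum_a\omega_a(u)\exp(r\,\varepsilon_i\cdot RH(a-u))$, where the weights $\omega_a(u)$ are proportional to $e^{-R|a-u|^2/2}$ and sum to $1$. For fixed $R$ and $r\to0$ we have, in $C^1$ on compact sets,
\begin{equation}\label{mean}
G/r\to RH\,F_R(u),\qquad F_R(u):=\sum_a\omega_a(u)\,a-u .
\end{equation}
It is therefore enough to find regular zeros of $F_R$ for one large $R$.

Let $\sigma$ be centred, with the point $c$, and let $V$ be the span of the vectors $a-c$, $a\in\sigma$. Write $u=c+v+w/R$, with $w\in V$ and $v\in V^\perp$. The weights are proportional to
$$
\exp\Big(-\frac R2|a-c|^2+R\langle a-c,v\rangle+\langle a-c,w\rangle\Big).
$$
For $a\in\sigma$ the first term does not depend on $a$, and the second vanishes. The other points of $A$ are strictly farther from $c$. For $v$ in a small fixed ball and bounded $w$, their weights and the derivatives of these weights are thus exponentially small in $R$. Hence, in $C^1$ with respect to $(v,w)$,
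$$
F_R\to\nabla\varphi(w)-v,\qquad\varphi(w):=\ln\sum_{a\in\sigma}e^{\langle a-c,w\rangle},
$$
where the gradient is taken in $V$ with respect to $\langle\cdot,\cdot\rangle$.

Since $c$ is in the relative interior of the convex hull of $\sigma$, the function $\varphi$ has a positive definite Hessian on $V$ and tends to infinity with $|w|$. If $w_0$ is its minimum point, then $(0,w_0)$ is a regular zero of the limit map. So for large $R$ the map $F_R$ has a regular zero, which tends to $c$ as $R\to\infty$. Different sets $\sigma$ have different points $c$, and we obtain $N$ zeros.

Every one-point set is centred. For such a set $V=0$ and $DF_R\to-I$. By (\ref{mean}), $D_yG/r$ tends to a matrix similar to $DF_R$, so these zeros are stable.
\end{proof}

We identify $\R^d$ with $\R^K/\R\one$, $\one=(1,\dots,1)$, by setting $x_K=0$, and use the norm
\begin{equation}\label{norm}
|x|^2=\min_{h\in\R}\sum_{j=1}^K(x_j-h)^2=\sum_{j=1}^Kx_j^2-\frac1K\Big(\sum_{j=1}^Kx_j\Big)^2 .
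\end{equation}
The hyperplanes $x_i-x_j\in\Z$ cut $\R^d$ into the Freudenthal triangulation $\mathcal F$. Its simplices are unimodular. Their vertex sets are the integer translates of the sets of indicator vectors
\begin{equation}\label{face}
\{\one_{S_0},\dots,\one_{S_{q-1}}\},\qquad\emptyset=S_0\subsetneq S_1\subsetneq\dots\subsetneq S_q=\{1,\dots,K\}.
\end{equation}

\begin{lem}\label{centred}
For the norm (\ref{norm}), the vertex set of every simplex of $\mathcal F$, of any dimension, is centred in $\Z^d$, and hence in every subset of $\Z^d$ which contains it.
\end{lem}

This fact belongs to the classical geometry of the lattice $A_d^*$, cf. \cite{ConS}. For completeness we prove it in the Appendix, part C.

\begin{proof}[Proof of Theorem \ref{large}]
Let a compact polytope $\Pi$ be a union of simplices of $\mathcal F$, and let it contain $N_j$ simplices of dimension $j$. A unimodular $j$--simplex has $\binom{m-1}{j}$ points of $\frac1m\Z^d$ in its relative interior. Hence $\#(m\Pi\cap\Z^d)=\sum_jN_j\binom{m-1}{j}$. Since $\sum_{m\ge1}2^{-m}\binom{m-1}{j}=1$ for every $j$, we get
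\begin{equation}\label{count}
\sum_jN_j=\sum_{m\ge1}2^{-m}\,\#(m\Pi\cap\Z^d).
\end{equation}
Let $A$ be the set of exponents of the monomials in $z$ of degree at most $n$. The unimodular map $a\mapsto(a_1,a_1+a_2,\dots,a_1+\dots+a_d)$ sends $A$ onto the set of integer points of $\Pi=\{0\le x_1\le\dots\le x_d\le n\}$. This polytope is a union of simplices of $\mathcal F$, and $\#(m\Pi\cap\Z^d)=\binom{nm+d}{d}$. We pull back the norm (\ref{norm}) by this map, and apply Lemmas \ref{gauss}, \ref{centred} and formula (\ref{count}).
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{main}.IV]
Let $d\ge2$, $k\ge3$, $\Pi=[1,k-1]^d$ and $A=\Pi\cap\Z^d$. For small $r$ the system of Lemma \ref{gauss} has type $-rI$ and exponents in $(0,k)^d$. By (\ref{star}), Lemma \ref{centred} and (\ref{count}),
$$
d!\,\kappa_K^*\ge k^{-d}\sum_{m\ge1}2^{-m}\big((k-2)m+1\big)^d\ge\Big(1-\frac2k\Big)^d\sum_{m\ge1}\frac{m^d}{2^m}.
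$$
The left-hand side depends on neither $r$ nor $k$, so we may let $k\to\infty$.
\end{proof}

\subsection{Strict matching}

For $s=1$ the equilibrium frequencies are proportional to the mean payoffs. If the group size $n+1$ is odd, the maximum can be found for every $K$.

\begin{tw}\label{strict}
For $K\ge2$ and even $n\ge2$ we have $M(n,K,1)=1+n+\dots+n^{K-1}$.
\end{tw}

\begin{proof}
The upper bound is the count of \cite{CS}, and we recall the argument. Consider the equations $\nu_i(x)=x_i$ in $\mathbb C^K$. For $x=\xi\,(z,1)$, $\xi\neq0$, they are equivalent to $P_i=z_iP_K$ and $\xi^{n-1}P_K=1$. Each regular ME thus gives $n-1$ regular solutions, and $x=0$ is one more. By B\'ezout's theorem $1+(n-1)M(n,K,1)\le n^K$.

For the lower bound it suffices to pass from a game with $K-1$ strategies and $N$ regular ME to a game with $K$ strategies and $nN+1$ regular ME. The induction starts from one strategy, with $N=1$. Let $x'=(x_1,\dots,x_{K-1})$, let $S$ be the sum of its entries, and let $\nu_i(x')$ be the mean payoffs of the given game. Write
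$$
\prod_{j=1}^n(jS-x_K)=E(S,x_K)-x_KF(S,x_K),
$$
where $E$ collects the even powers of $x_K$. The forms $E,F$ have nonnegative coefficients. Since $n$ is even, $E(0,1)=1$ and $F(0,1)=0$. For $\delta>0$ define
$$
\tilde\nu_i=\delta\,\nu_i(x')+x_iF(S,x_K)\quad(i<K),\qquad\tilde\nu_K=E(S,x_K).
$$
Normalize $S=1$. The ratios $\tilde\nu_i/x_i$, $i<K$, are equal exactly when $x'$ is a ME of the given game. The remaining equation is
$$
\prod_{j=1}^n(j-x_K)=\delta\,x_K\,\nu_1(x')/x_1 .
$$
For small $\delta$ it has $n$ simple positive roots for each of the $N$ regular ME. The Jacobian matrix is block triangular, so we obtain $nN$ regular ME.

Now normalize $x_K=1$. The ME are the positive fixed points of $T(z)=(\tilde\nu_i(z,1)/\tilde\nu_K(z,1))_{i<K}$. We have $T(0)=0$ and $DT(0)=0$. Choose a cube $[0,\rho]^d$ which contains none of the $nN$ equilibria and on which $\|DT\|_\infty\le\frac14$. Add $\eta(\sum_jx_j)^n$ to every $\tilde\nu_i$, with small $\eta>0$. All payoffs become positive, and the $nN$ equilibria persist outside the cube. The new map $T$ sends the cube into $(0,\rho]^d$ and satisfies $\|DT\|_\infty\le\frac12$ there. Its fixed point is one more regular ME.
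\end{proof}

\section{Conclusions}

We have counted the polymorphic equilibria of populations in which imitation depends on payoff and on popularity, for symmetric games with positive payoffs. For a fixed number of strategies and a fixed sensitivity, the maximal number of regular equilibria grows like $n^{K-1}$, and so does the maximal number of stable ones. The sensitivity affects the leading constant for regular equilibria. At $s=1,\frac12,\frac13,\dots$ this constant agrees with the replicator bound. At every irrational $s$ it is larger, by a factor at least exponential in $K$.

Several problems remain open. The value of $\kappa_K^*$ is unknown for $K\ge3$, and for $K=3$ our bounds give $3\le\kappa_3^*\le15$. We do not know whether $\kappa_K(s)<\kappa_K^*$ can occur when $1/s$ is not an integer. It would also be interesting to find $M(n,K,1)$ for odd $n\ge3$ and $K\ge3$, and to treat several populations with different sensitivities.

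\section{Appendix}

\subsection{The upper bound}

Put $D_j=(2^{j-1}d+1)n$. All derivatives are taken with respect to $y$. Since $\partial/\partial y_j=z_j\,\partial/\partial z_j$, they do not raise the degree of a polynomial in $z$.

\begin{lem}\label{rolle}
Let $0\le k\le d$, let $c_1,\dots,c_k$ be real, and let $Q_1,\dots,Q_{d-k}$ be real polynomials in $z$ with $\deg Q_l\le q_l\le D_l$. Then the equations
\begin{equation}\label{mixed}
G_1=c_1,\ \dots,\ G_k=c_k,\qquad Q_1=\dots=Q_{d-k}=0
\end{equation}
have at most $q_1\cdots q_{d-k}\prod_{l=d-k+1}^d(D_l+K/2)$ regular solutions $y\in\R^d$. The same holds for any $k$ of the functions $G_i$.
\end{lem}

\begin{proof}
For $k=0$ this is B\'ezout's theorem. Let $k\ge1$, assume the lemma for $k-1$, and put
$$
j=d-k+1,\qquad X=q_1\cdots q_{j-1}\prod_{l=j+1}^d(D_l+K/2).
$$
Select $N$ regular solutions of (\ref{mixed}). We have to show that $N\le(D_j+K/2)X$.

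By Sard's theorem we may change the constant terms slightly, keeping $N$ regular solutions, so that the $d-1$ equations other than $G_k=c_k$ have independent gradients on their solution set $\Gamma$. Then $\Gamma$ is a smooth curve, closed as a subset of $\R^d$. The Jacobian determinant $J$ of (\ref{mixed}) is the derivative of $G_k$ along a nowhere vanishing tangent field of $\Gamma$, formed by the cofactors.

The function $\hat J=P_1\cdots P_kP_KJ$ equals, up to sign, the determinant of order $d+1$ with the rows
\begin{equation}\label{rows}
(P_i,\ \nabla P_i-rP_i\varepsilon_i),\quad i\in\{1,\dots,k,K\},\qquad(0,\ \nabla Q_l),\quad l<j .
\end{equation}
To see this, divide row $i$ by $P_i$ and subtract row $K$ from rows $1,\dots,k$. Hence $\hat J$ is a polynomial in $z$ of degree at most $(k+1)n+\sum_{l<j}D_l=D_j$.

Let $m$ be the number of noncompact components of $\Gamma$ which contain a selected point. Consecutive selected points bound $N-m$ disjoint open arcs of $\Gamma$. On each arc $G_k$ is nonconstant and has equal values at the ends, so $\hat J$ takes both signs. Choose a regular value $\eta$ of $\hat J|_\Gamma$ so close to $0$ that it is attained on each arc. Replacing $G_k=c_k$ by $\hat J-\eta=0$, we obtain equations with at least $N-m$ regular solutions. By induction $N-m\le D_jX$.

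The function $(1+\sum_iz_i)^K/(z_1\cdots z_d)=1/(p_1\cdots p_K)$ tends to infinity with $y$, hence at both ends of each noncompact component. A sufficiently large regular value $L$ of its restriction to $\Gamma$ is therefore attained at least $2m$ times. Replace $G_k=c_k$ by $(1+\sum_iz_i)^K-Lz_1\cdots z_d=0$, an equation of degree $K\le D_j$. By induction $2m\le KX$. The two estimates give $N\le(D_j+K/2)X$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{general}.I]
The first claim is Lemma \ref{rolle} with $k=d$.

Suppose that the compact set $Z=G^{-1}(0)$ has at least $N$ components. Then it is covered by $N$ disjoint bounded open sets $O_1,\dots,O_N$, each of which meets $Z$. Their boundaries do not meet $Z$. For small $\delta_1,\dots,\delta_d>0$ they do not meet $W=\{y\colon|G_i|\le\delta_i\text{ for all }i\}$ either.

Consider the $3^d$ sets $Y=\{y\colon G_i=\pm\delta_i,\ i\in S\}$, one for each subset $S\subset\{1,\dots,d\}$ and each choice of signs. By Sard's theorem we can choose the $\delta_i$ so that all of them are regular level sets. We can then choose a nonzero linear form $\ell(y)$ whose restrictions to them have only nondegenerate critical points. The minimum of $\ell$ on the compact set $W\cap O_l$ is attained at a critical point of $\ell|_Y$, where $Y$ is given by the active constraints. It remains to show that each $\ell|_Y$ has at most $B_K(n)$ critical points.

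Let $k=\#S$. For $k=0$ there are none, and for $k=d$ Lemma \ref{rolle} applies directly. Otherwise take finitely many critical points. Choose linear coordinates in which the minor formed by the first $k$ columns of $(\nabla G_i)_{i\in S}$ is nonzero at all of them. Border this minor with the row $\nabla\ell$ and with each of the other $d-k$ columns, and multiply by $P_K\prod_{i\in S}P_i$. As in (\ref{rows}), we obtain polynomials $Q_1,\dots,Q_{d-k}$ of degree at most $(k+1)n\le D_1$.

Near the chosen points the last $d-k$ coordinates parametrize $Y$, and the $Q_l|_Y$ are the partial derivatives of $\ell|_Y$ multiplied by a nonvanishing function. The chosen points are thus regular solutions of equations of the form (\ref{mixed}). By Lemma \ref{rolle} there are at most $B_K(n)$ of them.
\end{proof}

\subsection{Orbits in the torus}

We use two classical facts about a nonconstant polynomial $q\in\Z[m]$ of degree $k$. If $r$ is irrational, then the mean value of $e^{2\pi\mathrm i\,rq(m)}$ over $m=1,2,\dots$ is zero (Weyl \cite{Weyl}). If $b$ and the nonconstant coefficients of $q$ have no common factor, then for every $\epsilon>0$
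$$
\Big|\sum_{m=1}^be^{2\pi\mathrm i\,q(m)/b}\Big|\le C_{k,\epsilon}\,b^{1-1/k+\epsilon}
$$
(Hua, see \cite[Theorem 7.1]{Vau}). For any fixed nonconstant $q$ and $r=a/b$ in lowest terms, the common factor of $b$ and the nonconstant coefficients of $aq$ is bounded. Cancelling it, we see that the mean value of $e^{2\pi\mathrm i\,rq(m)}$ tends to zero as $b\to\infty$, uniformly in $a$.

\begin{proof}[Proof of Lemma \ref{dense}]
Let $E_{ij}$ be the matrix units. Consider the product, in a fixed order, of the matrices $(I+x_{ij}E_{ij})(I+x'_{ij}E_{ji})$ over all ordered pairs $i\ne j$. Its entries have degree at most one in each variable. Among its values are
$$
I,\qquad I+E_{ij},\qquad I+E_{ij}+E_{ji}+E_{ii}\qquad(i\ne j).
$$
For $d\ge2$ these matrices affinely span $\R^{d\times d}$. Hence no nontrivial linear combination of the entries is constant.

Substitute $m,m^2,m^4,m^8,\dots$ for the variables. Distinct monomials become distinct powers of $m$. We obtain a matrix $U(m)\in SL_d(\Z[m])$ such that $\sum_{i,j}h_{ij}U_{ij}(m)$ is a nonconstant polynomial for every nonzero integer matrix $(h_{ij})$.

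Choose a real trigonometric polynomial $\phi$ on $\mathbb T$ which has positive integral and is nonpositive outside $O$. It exists, since we can uniformly approximate a bump function supported in $O$ and subtract a small constant. Apply the facts above to the finitely many nonconstant characters in $\phi$. The mean value of $\phi(-rU(m))$ equals $\int\phi$ for irrational $r$, and tends to $\int\phi$ as the denominator of a rational $r$ tends to infinity. Whenever this mean value is positive, $-rU(m)\in O$ for some $m$.
\end{proof}

\subsection{The Freudenthal triangulation}

\begin{proof}[Proof of Lemma \ref{centred}]
It is enough to consider the set (\ref{face}). Put $k_l=\#S_l$ and $\gamma_l=1-(k_{l-1}+k_l)/(2K)$ for $l=1,\dots,q$. Define $c\in\R^K$ by $c_j=\gamma_l$ for $j\in S_l\setminus S_{l-1}$. With $\gamma_0=1$ and $\gamma_{q+1}=0$ the sequence $\gamma_l$ strictly decreases, and
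$$
c=\sum_{l=0}^q(\gamma_l-\gamma_{l+1})\one_{S_l}.
$$
Since $\one_{S_q}$ and $\one_{S_0}$ represent the same point, $c$ lies in the relative interior of the simplex.

A telescoping sum gives $\sum_{j\in S_l}c_j=k_l-k_l^2/(2K)$. In particular $\sum_jc_j=K/2$. Hence
$$
2\langle c,\one_{S_l}\rangle=k_l-k_l^2/K=|\one_{S_l}|^2,
$$
so all vertices are at the same distance $|c|$ from $c$.

It remains to show that every lattice point nearest to $c$ is a vertex. Such a point comes from a pair $(x,h)\in\Z^K\times\R$ minimizing $\sum_j(x_j-c_j-h)^2$. Then each $x_j$ is an integer nearest to $c_j+h$, and $h$ minimizes $\sum_j\operatorname{dist}(c_j+h,\Z)^2$. The derivative of the last function jumps downwards wherever some $c_j+h$ lies in $\Z+\frac12$, so this cannot happen at a minimum. Therefore $x_j=\lfloor c_j+h+\frac12\rfloor$. This is a nondecreasing function of $c_j\in(0,1)$ which takes at most two consecutive values. Thus $x$ equals some $\one_{S_l}$ modulo $\Z\one$.
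\end{proof}

\end{document}
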